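# Exact Recovery in Markov Block Models with Moving Communities: Sharp Thresholds and the Memory of a Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract**—When edges persist and nodes change community, a network snapshot contains edges formed under many past labelings. This paper finds the exact recovery phase transition of the Markovian stochastic block model (SBM) with this dependence kept in full. In the first part, we determine the threshold and the optimal error exponent for any fixed number of communities, any fixed set of observation times, and label changes at constant or vanishing rates. A polynomial-time estimator attains both. The threshold of Moghaddam and Nosratinia, who take past edges to be independent given the present labels, is a special case. In the second part, we allow denser graphs and find, with the sharp constant, how far into the past a single snapshot determines the communities. This horizon can grow logarithmically with the size of the network.

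**Index Terms**—Community detection, stochastic block model, dynamic network, edge persistence, exact recovery, error exponent.

## 1 Introduction

Communities are inferred from edges, but edges often outlive the affiliations that created them. An employee who joins a new firm keeps old contacts for years, and for a while looks like a member of the old firm. A detector that must label every node correctly has to deal with such nodes.

Moghaddam and Nosratinia [1] studied two communities and two consecutive snapshots. Each pair of nodes is redrawn with probability $\eta$ from an SBM with edge probabilities $a\ln n/n$ and $b\ln n/n$, and otherwise keeps its state. Their main theorem places the exact recovery threshold at

$$\eta(\sqrt a-\sqrt b)^2+(\sqrt{a-\epsilon}-\sqrt{b+\epsilon})^2=2. \tag{1}$$

Label changes enter only through $\epsilon$: given the present labels, the earlier snapshot is treated as an SBM with parameters $a-\epsilon$ and $b+\epsilon$. When labels actually move, these marginals are correct but independence fails, because all the old edges of a node depend on that node's past.

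### 1.1 Contribution

We remove this independence assumption. Each node then has an infinite hidden history, and histories carried by a vanishing fraction of the nodes can decide the outcome.

Theorems 1 and 2 show that the least expected number of errors is $n^{1-I_L+o(1)}$ for an explicit exponent $I_L$. They cover $k$ unequal communities, generic connectivity, arbitrary observation times, and labels at unobserved times. They contain (1) as a special case. We also show that the objective used in [1] can fail at every signal strength once labels move.

Theorems 3 and 4 allow any degree from $\ln n$ to $o(n)$, and a target time that recedes as $n$ grows. They give the sharp condition for recovering a past partition from one snapshot.

Our labels are independent across nodes rather than exactly balanced, and the parameters are known. We do not decide the case of equality at a threshold.

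### 1.2 Related Works

The process with both edge and label persistence is due to Barucca et al. [2]. They studied detectability through an effective static SBM and observed that static algorithms may return a past partition. Related detectability analyses appear in [3], [4]. Sharp exact recovery results are known for labeled edges [5], [6] and for Markov edges with many snapshots [7], but there the labels are fixed. Chen, Liu, and Ma [8] allow labels to vary across layers, with conditionally independent layers.

Our exponent builds on the Chernoff–Hellinger divergence of Abbe and Sandon [9]. Their results, and those of [6], [10], treat finitely many hidden types, each of linear size. Prior terms similar to ours occur in SBMs with side information [11], [12]. None of these results covers an infinite past, polynomially rare histories, or a receding target.

We borrow the tilting bound of [13], spectral denoising as in [14], and the leave-one-out refinement of [15]. The main additional steps are a proof that the edge probabilities determine which time each hidden label belongs to, and a recursion that removes one time step after another.

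## 2 Edge and Label Evolving Models

### 2.1 Markov SBM Graphs with Moving Labels

There are $n$ nodes and $k\ge2$ communities, and time runs over the integers $t\le0$. The labels $g_i(t)\in[k]$ form independent stationary Markov chains. At each step a node stays put with probability $1-\rho$. Otherwise it moves according to a fixed stochastic matrix $Q$ with positive entries, whose stationary law is the law of $g_i(t)$. We consider two regimes:

- *Fast drift:* $\rho\in(0,1]$ is fixed.
- *Slow drift:* $\rho\to0$ and $\ln(1/\rho)/\ln n\to\beta\in[0,\infty]$. Frozen labels have $\beta=\infty$.

At each time, each pair is independently refreshed with probability $\eta\in(0,1)$. A refresh draws $A_{ij}(t)$ as a Bernoulli variable with mean $\frac{\ln n}{n}W(g_i(t),g_j(t))$. Without a refresh, $A_{ij}(t)=A_{ij}(t-1)$. Put $\theta=1-\eta$. The matrix $W$ is symmetric, has positive entries, and satisfies

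$$\mathbf 1^\top v=0\ \text{ and }\ Wv\in\operatorname{span}(\mathbf 1)\quad\Longrightarrow\quad v=0. \tag{2}$$

This holds for almost every $W$, and whenever $W$ has diagonal entries $a$ and off-diagonal entries $b\ne a$.

We observe $\mathbf A(-s_1),\dots,\mathbf A(-s_T)$ at fixed lags $0=s_1<\dots<s_T$, and estimate the labels at lag $L\ge0$. The loss is

$$\mathrm{err}=\min_\tau\#\{i:\tau(\hat g_i)\ne g_i(-L)\},$$

where $\tau$ ranges over permutations of $[k]$. Exact recovery means $\mathbb P(\mathrm{err}=0)\to1$.

The *history* of node $i$ is $X_i=(g_i(-s))_{s\ge0}$, a point of the compact product space $\mathcal X=[k]^{\{0,1,\dots\}}$. With $s_{T+1}=\infty$, define the blocks $\mathcal B_\ell=\{s:s_\ell\le s<s_{\ell+1}\}$ and the kernels

$$K_\ell(x,z)=\sum_{s\in\mathcal B_\ell}w_sW(x_s,z_s),\qquad w_s=\eta\theta^{s-s_\ell}\quad(s\in\mathcal B_\ell). \tag{3}$$

### 2.2 History Models

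The first two theorems use only three properties. Write $[x]_m$ for the *cylinder* of depth $m$ consisting of the histories that agree with $x$ at lags below $m$. A *history model* satisfies the following.

**(P1)** The histories are i.i.d. with law $\pi_n$. Given them, the pair observations $Y_{ij}$ are independent, take values in a finite alphabet, and have laws depending only on $X_i,X_j$. The alphabet has a null symbol and a set $\mathcal L$ of symbols for which, uniformly,

$$\mathbb P(Y_{ij}=\ell\mid X)=\tfrac{\ln n}{n}\big(K_\ell(X_i,X_j)+o(1)\big).$$

Each $K_\ell$ is continuous, symmetric, and positive. All other non-null symbols have probability $o(\ln n/n)$, uniformly. Write $K=(K_\ell)_{\ell\in\mathcal L}$.

**(P2)** There is a probability law $\pi$ such that, for every cylinder $C$, we have $\pi_n(C)\to\pi(C)$ and $-\ln\pi_n(C)/\ln n\to c(C)\in[0,\infty]$. Every label has positive $\pi$-probability at lag $L$.

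Let $\mathcal Z=\operatorname{supp}\pi$, and call $c(x)=\sup_m c([x]_m)$ the *cost* of $x$. A *symmetry* is a map $\sigma(x)_s=\tau_s(x_s)$, given by permutations $\tau_s$, that preserves $K$ and $c$.

**(P3)** Suppose $R\subseteq\mathcal Z\times\mathcal Z$ has first projection $\mathcal Z$, and $K(z,w)=K(z',w')$ for all $(z,z'),(w,w')\in R$. Then $R$ lies in the graph of a symmetry.

**Lemma 1.** *The model of Section 2.1 is a history model. Its kernels are $\gamma_{\ell r}K_\ell$ for $r\le\ell$, where $K_\ell$ is given by (3) and the constants $\gamma_{\ell r}>0$ satisfy $\sum_r\gamma_{\ell r}=1$. Under fast drift, $\pi=\pi_n$ and $c=0$. Under slow drift, $\pi$ is the stationary law of $Q$ placed on constant histories, and $c(x)=\beta\,\#\{s:x_s\ne x_{s+1}\}$, with $0\cdot\infty=0$. The permutations $\tau_s$ of any symmetry preserve $W$.*

*Proof.* Given in Appendix A. □

## 3 Community Detection via History Estimation

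For $u\in[0,1]$, let $h_u(p,q)=up+(1-u)q-p^uq^{1-u}$. For histories of finite cost, define

$$H_u(x,y)=\sum_\ell\int h_u\big(K_\ell(x,z),K_\ell(y,z)\big)\,\pi(dz),$$

$$J(x,y)=\max_{u\in[0,1]}\big\{uc(x)+(1-u)c(y)+H_u(x,y)\big\},\qquad I_L=\inf_{x_L\ne y_L}J(x,y). \tag{4}$$

Since $h_u$ is homogeneous of degree one, the factors $\gamma_{\ell r}$ drop out and (3) can be used directly.

### 3.1 Logarithmic Degrees

Here $L$ is fixed. Our estimator first recovers the recent histories of most nodes. It then fits a history to each node by a likelihood score penalized by the cost $c$.

**Theorem 1** (Necessary Condition). *In a history model, every sequence of estimators has $\mathbb E[\mathrm{err}]\ge n^{1-I_L-o(1)}$. If $I_L<1$, then $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* Given in Appendix B. □

**Theorem 2** (Sufficient Condition). *In a history model, for every $\delta>0$ there is a randomized polynomial-time estimator with $\mathbb E[\mathrm{err}]\le n^{1-I_L+\delta}$ for large $n$. In particular, exact recovery is achievable in polynomial time if $I_L>1$.*

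*Proof.* Given in Appendix C. □

**Remark 1.** The model of [1], with i.i.d. labels and $a>b$, is a history model with two constant histories. Let $\tilde W$ have diagonal $a-\epsilon$ and off-diagonal $b+\epsilon$. The values $(1,1),(1,0),(0,1)$ of $(A_{ij}(-1),A_{ij}(0))$ have kernels $\theta\tilde W,\eta\tilde W,\eta W$, the first being omitted if $\eta=1$. Hence $2I_0$ equals the left side of (1). The multi-observation threshold of [1] follows in the same way.

For the rest of this subsection, labels are $\pm1$, $Q$ is uniform, and $W$ has diagonal $a$ and off-diagonal $b<a$. Put $G(u)=\frac12(a+b-a^ub^{1-u}-a^{1-u}b^u)$. The next four statements are proved in Appendix F.

**Corollary 1.** *With $T\ge2$ consecutive snapshots, fast drift gives $I_0=\frac\eta2(\sqrt a-\sqrt b)^2$. Slow drift gives*

$$I_0=\min\Big\{\tfrac{1+(T-1)\eta}{2}(\sqrt a-\sqrt b)^2,\ \max_{u\in[0,1]}\big[\eta G(u)+u\beta\big]\Big\}.$$

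**Remark 2.** With $r=1-\rho$, matching the marginals of $\mathbf A(-1)$ gives

$$\epsilon=\frac{a-b}{2}\Big(1-\sum_{s\ge1}\eta\theta^{s-1}r^{2s}\Big)=\frac{a-b}{2}\cdot\frac{1-r^2}{1-\theta r^2}. \tag{5}$$

Corollary 1 shows that the second term of (1) disappears under any constant drift, however small $\epsilon$ is.

**Corollary 2.** *Let $\rho=1$ and $L\in\mathcal B_\ell$, with arbitrary observation times. Let $V=\sum_{s\in\mathcal B_\ell\setminus\{L\}}w_s\xi_s$, where the $\xi_s$ are i.i.d. uniform on $\{a,b\}$. Then*

$$I_L=\tfrac12\,\mathbb E\big(\sqrt{V+aw_L}-\sqrt{V+bw_L}\big)^2.$$

**Corollary 3.** *Suppose one snapshot is observed.*

*(i) Under fast drift with $\eta\le\frac12$,*

$$\frac{(a-b)^2\eta^2}{8a}\,\rho\le I_0\le\frac{(a-b)^2\theta}{2b\eta}\,\rho.$$

*(ii) Let the drift be slow with $\frac12<\beta<1$. If $\theta^r+\theta^s=1$ for some integers $r,s\ge1$, then $I_0<1$ for all $a,b$. Otherwise $I_0>1$ once $(a,b)$ is multiplied by a large enough constant.*

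**Remark 3.** By (i), more persistent labels can make exact recovery harder, although they are reported to help detectability [2], [3]. By (ii), the threshold is not monotone in $\eta$. For example, no constants $a,b$ suffice at $\theta=\frac12$ or $\theta=\frac{\sqrt5-1}{2}$, while large constants suffice at every transcendental $\theta$.

The semidefinite program of [1] relaxes the maximization of $g^\top\mathbf Bg$, where

$$B_{ij}=\ln\tfrac ab\cdot A_{ij}(0)\big(1-A_{ij}(-1)\big)+\ln\tfrac{a-\epsilon}{b+\epsilon}\cdot A_{ij}(-1).$$

**Proposition 1.** *Fix $\eta$ and $a/b$, and take $\epsilon$ from (5). For every sufficiently small fixed $\rho>0$ and every $b$, with probability tending to one, $g(0)$ does not maximize $g^\top\mathbf Bg$ among labelings with the same community sizes.*

### 3.2 The Memory of One Snapshot

We return to general $k$, $W$, and $Q$, with fast drift and $T=1$. Replace $\ln n/n$ in the edge probabilities by $d/n$, where $\ln n\le d=o(n)$. The lag $L$ may now depend on $n$, and $I_L$ is still defined by (3) and (4).

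**Theorem 3** (Necessary Condition). *If $\limsup dI_L/\ln n<1$, every sequence of estimators has $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* Given in Appendix D. □

**Theorem 4** (Sufficient Condition). *If $\liminf dI_L/\ln n>1$, a randomized polynomial-time estimator achieves exact recovery.*

*Proof.* Given in Appendix E. □

**Remark 4.** Lemma 5 shows that $I_L=\Theta(\theta^{2L})$. One snapshot therefore determines the past partitions up to lag

$$\frac{\ln(d/\ln n)}{2\ln(1/\theta)}+O(1),$$

and no further. In the setting of Corollary 2 with $\eta=\frac12$, the variable $V$ converges to the uniform law on $[b,a]$ as $L\to\infty$. The threshold then becomes $d\,4^{-L}(a-b)\ln(a/b)=32\ln n$.

## 4 Numerical Results

Table 1 evaluates the formulas above and involves no simulation. The third column is the threshold obtained by treating pairs as independent given the present labels, with matched marginals. For two snapshots this is (1) with (5). That approximation can err in either direction.

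**Table 1.** Critical value of $b$ for $a=9b$, $\eta=\frac12$, and $L=0$.

| Consecutive snapshots | $\rho$ | Independent pairs | True threshold |
|---|---|---|---|
| 2 | $0$ | 0.333 | 0.333 |
| 2 | $n^{-1/2}$ | 0.333 | 0.726 |
| 2 | $0.2$ | 0.731 | 1 |
| 1 | $0$ | 0.5 | 0.5 |
| 1 | $n^{-3/4}$ | 0.5 | no $b$ suffices |
| 1 | $1$ | 2.396 | 2.222 |

## 5 Conclusion

With persistent edges and moving labels, exact recovery is governed by the two most easily confused histories, weighted by how rare they are. We found the resulting threshold and error exponent, attained them in polynomial time, and determined how much of the past one snapshot retains. Open problems include the behavior at equality, unknown parameters, and a growing number of snapshots.

## Appendix A: Proof of Lemma 1

*Property (P1).* Let $Y_{ij}$ list the $T$ observed states of the pair. Only the most recent refresh in each block can affect it. Given the histories, the blocks are independent, and block $\ell$ has a most recent refresh that draws a one with probability $\frac{\ln n}{n}K_\ell(X_i,X_j)$. This happens in two or more blocks with probability $O(\ln^2n/n^2)$.

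If it happens only in block $\ell$, the edge is seen exactly in snapshots $r,\dots,\ell$ for some $r\le\ell$. The index $r$ is determined by which of the more recent blocks contain a refresh. Up to $o(1)$, its law $\gamma_{\ell r}$ is positive and does not depend on the labels.

*Property (P2).* Under fast drift, $\pi_n$ is fixed and has full support. Under slow drift, a cylinder whose word has $N$ switches has probability $\Theta(\rho^N)$.

*Property (P3).* By (2), $\varrho(x,y)=\max_{w\in\mathcal Z}|K(x,w)-K(y,w)|$ is a continuous metric on $\mathcal Z$, so it induces the compact topology of $\mathcal Z$. For each $z$, choose $\sigma z$ with $(z,\sigma z)\in R$. Then $\varrho(\sigma x,\sigma y)\ge\varrho(x,y)$. A self-map of a compact metric space that decreases no distance is a surjective isometry [16, Theorems 1.6.14–15]. Thus $\sigma$ is a continuous bijection preserving $K$. If $(z,z')\in R$, then $K(z',\sigma w)=K(z,w)=K(\sigma z,\sigma w)$ for all $w$, so $z'=\sigma z$. Hence $R$ is the graph of $\sigma$.

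Under slow drift, $\sigma$ is a permutation of $[k]$ preserving $W$. Applying it at every lag gives the required symmetry.

Under fast drift, $\mathcal Z=\mathcal X$. Varying one letter of the argument and using (2), we see that

$$K(x,\cdot)+K(y,\cdot)=K(z,\cdot)+K(w,\cdot)$$

holds exactly when $\{x_s,y_s\}=\{z_s,w_s\}$ as multisets for every $s$. Distinct $x,y$ therefore differ at exactly one lag if and only if the only solution is $\{z,w\}=\{x,y\}$. So $\sigma$ and its inverse preserve this adjacency, and hence its maximal cliques. These cliques are the *lines*: sets of $k$ histories that agree except at one lag $s$.

On a line with $s\in\mathcal B_\ell$,

$$\max_{x,y}|K_{\ell'}(x,x)+K_{\ell'}(y,y)-2K_{\ell'}(x,y)|=\mathbb 1_{\{\ell'=\ell\}}\,w_s\max_{p,q}|W_{pp}+W_{qq}-2W_{pq}|.$$

The last maximum is positive, since otherwise two rows of $W$ would differ by a constant, contrary to (2). The weights within a block are distinct, so $\sigma$ preserves the lag of each line. Changing a letter at a lag other than $s$ thus leaves $\sigma(x)_s$ unchanged. By continuity, $\sigma(x)_s=\tau_s(x_s)$. Each $\tau_s$ is onto because $\sigma$ is, so $\sigma$ is a symmetry.

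Finally, for any symmetry, varying $x_s,z_s$ alone shows that $W(\tau_sp,\tau_sq)-W(p,q)$ is constant in $p,q$. Its sum over $p,q$ is zero, so it vanishes. □

## Appendix B: Proof of Theorem 1

We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$." Call $X$ *typical* if every cylinder of depth at most $\ln n$ has empirical frequency within $n^{-1/3}$ of its $\pi_n$-probability. By Hoeffding's inequality, $X$ is typical w.o.p. For typical $X$, empirical averages of a bounded equicontinuous family converge uniformly to their $\pi$-integrals, even after one node is deleted.

The first lemma is the argument of [13].

**Lemma 2.** *Let $f,g$ be positive functions on a finite set, and let $u$ maximize $\psi(u)=-\ln\sum f^ug^{1-u}$ on $[0,1]$. Then*

$$\sum\min(f,g)\ge\tfrac12\exp\big(-\psi(u)-\sqrt{2|\psi''(u)|}\big).$$

*Proof.* Under the law $P_u=f^ug^{1-u}e^{\psi(u)}$, the variable $\Lambda=\ln(f/g)$ has mean $-\psi'(u)$ and variance $|\psi''(u)|$. Optimality gives $(1-u)\mathbb E\Lambda\ge0\ge u\mathbb E\Lambda$. Also $f=P_ue^{-\psi(u)+(1-u)\Lambda}$ and $g=P_ue^{-\psi(u)-u\Lambda}$. Sum over the set where $|\Lambda-\mathbb E\Lambda|\le\sqrt{2|\psi''(u)|}$, which has $P_u$-probability at least $\frac12$. □

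Let $P_i^x$ be the law of the row $Y_i=(Y_{ij})_{j\ne i}$ given the other histories and $X_i=x$. The next lemma holds at any edge density. It uses only the independence structure in (P1) and the fact that each label has probability bounded below at lag $L$.

**Lemma 3.** *Let $C$ be a set of histories with letter $p$ at lag $L$, and let $\alpha=\pi_n(C)$. Let the Markov kernel $\Phi$ send each $x'\in C$ to histories $y'$ with letter $q\ne p$ at lag $L$, and suppose that*

$$\alpha'\int\Phi(x',\cdot)\,\pi_n(dx'\mid C)\le\pi_n.$$

*Suppose that, for a constant $\nu$, w.o.p. $\sum\min(\alpha P_i^{x'},\alpha'P_i^{y'})\ge n^{-\nu}$ for all $i$ and all such $x',y'$. Then $\mathbb E[\mathrm{err}]\ge n^{1-\nu-o(1)}$. If $\nu<1$, then $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* We may assume that the estimator is deterministic. Define the Metropolis acceptance probabilities

$$e_i=\mathbb 1_{\{X_i\in C\}}\int\min\Big\{1,\frac{\alpha'P_i^{y'}(Y_i)}{\alpha P_i^{X_i}(Y_i)}\Big\}\Phi(X_i,dy'),\qquad\Sigma=\sum_ie_i.$$

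By hypothesis, w.o.p. $\mathbb E[e_i\mid X]\ge\mathbb 1_{\{X_i\in C\}}n^{-\nu}/\alpha$. The hypothesis also forces $\alpha\ge n^{-\nu}$. Hence $\mathbb E\Sigma\ge(1-o(1))n^{1-\nu}$.

Given $X$, expand each $e_i$ in the orthogonal (Hoeffding) decomposition over the independent pairs. A nonempty set of pairs is contained in at most two rows, so

$$\operatorname{Var}(\Sigma\mid X)\le2\sum_i\operatorname{Var}(e_i\mid X)\le2\,\mathbb E[\Sigma\mid X].$$

If $\nu<1$, at least $n\alpha/2$ nodes lie in $C$ with probability tending to one. Chebyshev's inequality then gives $\Sigma\to\infty$ in probability.

Let $F\ge0$ be any function of the data and the histories other than $X_i$. Bounding the minimum by its second argument gives $\mathbb E[e_iF]\le\mathbb E[\mathbb 1_{\{X_{i,L}=q\}}F]$. Let $N^\tau$ count the errors of $\tau(\hat g)$. Let $F_i^\tau$ indicate that $\tau(\hat g_i)=p$ and that $\tau(\hat g)$ makes at most $r$ errors outside $i$. Then

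$$\mathbb E\sum_ie_iF_i^\tau\le\mathbb E\big[N^\tau\mathbb 1_{\{N^\tau\le r+1\}}\big]. \tag{6}$$

Take $r=0$. If $N^\tau=0$, then $\Sigma=\sum_ie_iF_i^\tau$. Thus $\mathbb E[\Sigma\mathbb 1_{\{\mathrm{err}=0\}}]\le k!$, which proves the second claim.

Now take $r=n/\ln n$. If $\mathrm{err}\le r$, the best $\tau$ satisfies $\Sigma\le\sum_ie_iF_i^\tau+\mathrm{err}$. Otherwise $\Sigma\le n\le\mathrm{err}\cdot\ln n$. W.o.p. every community has more than $2(r+1)$ nodes. In that case at most one $\tau$ has $N^\tau\le r+1$, and for it $N^\tau=\mathrm{err}$. Summing (6) over $\tau$ gives $\mathbb E\Sigma\le(1+\ln n)\mathbb E[\mathrm{err}]+n^{-\omega(1)}$. □

To prove Theorem 1, fix $\delta>0$ and $x,y$ with $x_L\ne y_L$ and $J(x,y)<I_L+\delta$. For $m>L$, take $C=[x]_m$, $D=[y]_m$, $\Phi(x',\cdot)=\pi_n(\cdot\mid D)$, and $\alpha'=\pi_n(D)$.

Apply Lemma 2 to $\alpha P_i^{x'}$ and $\alpha'P_i^{y'}$, restricted to rows whose symbols are null or in $\mathcal L$. By (P1), pair $ij$ contributes to $\sum f^ug^{1-u}$ the factor

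$$1-\frac{\ln n}{n}\Big(\sum_\ell h_u\big(K_\ell(x',X_j),K_\ell(y',X_j)\big)+o(1)\Big).$$

For typical $X$ it follows that, uniformly,

$$\psi(u)=\big[uc(C)+(1-u)c(D)+H_u(x',y')+o(1)\big]\ln n.$$

We have $c(C)\le c(x)$ and $c(D)\le c(y)$, and $H_u$ is uniformly continuous. So $\psi\le(I_L+2\delta)\ln n$ for large $m$ and $n$.

The non-null symbols have tilted probability $O(\ln n/n)$ and bounded log-likelihood ratios. The null symbol has log-likelihood ratio $O(\ln n/n)$. Hence $|\psi''|=O(\ln n)$, and Lemma 3 applies with $\nu=I_L+3\delta$. Since $\delta$ is arbitrary, the theorem follows. □

## Appendix C: Proof of Theorem 2

Write $K_\ell[X]$ for the matrix $(K_\ell(X_i,X_j))_{i,j}$, and $K[X]$ for these matrices placed side by side. Let $\omega_m\to0$ be the largest oscillation of $K$ on a product of two cylinders of depth $m$.

**Lemma 4.** *Fix $m$ and a sequence $\xi_n\to0$. Suppose $X$ is typical, and we are given symmetric matrices with $\|\tilde K_\ell-K_\ell[X]\|\le\xi_nn$ in operator norm. A randomized polynomial-time procedure returns $\hat X\in\mathcal Z^n$ with the following property w.o.p.: for some symmetry $\sigma$, we have $\sigma^{-1}\hat X_j\in[X_j]_m$ for all but $n/m$ nodes $j$.*

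*Proof. Denoising.* Let $\hat K_\ell$ be a best Frobenius approximation of $\tilde K_\ell$ of rank at most $r=\lceil1/\xi_n\rceil$. Rounding the histories to depth $\lfloor\log_kr\rfloor$ gives a matrix $\bar K_\ell$ of rank at most $r$ with $\|\bar K_\ell-K_\ell[X]\|_F=o(n)$. By optimality,

$$\|\hat K_\ell-\bar K_\ell\|_F^2\le2\langle\tilde K_\ell-\bar K_\ell,\hat K_\ell-\bar K_\ell\rangle_F\le2\big(\sqrt{2r}\,\xi_nn+o(n)\big)\|\hat K_\ell-\bar K_\ell\|_F.$$

Therefore $\|\hat K-K[X]\|_F=o(n)$.

*Fitting.* Fix $\zeta>0$ and a large depth $M$. For each cylinder $C$ of depth $M$ with $\pi(C)>0$, fix $z_C\in C\cap\mathcal Z$ and draw a uniform node $i_C$. Set $\hat X_j=z_C$ for the $C$ whose row $i_C$ of $\hat K$ is nearest to row $j$. Repeat this $\lceil\ln^2n\rceil$ times, and keep the candidate minimizing $\|\hat K-K[\hat X]\|_F$.

All but $o(n)$ nodes are *regular*, meaning that their row of $\hat K-K[X]$ has norm $o(\sqrt n)$ and $\pi([X_j]_M)>0$. With probability bounded below, every $i_C$ is regular and has its history in $C$. So w.o.p. some draw has this property.

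Let $\varrho_2(x,y)=\|K(x,\cdot)-K(y,\cdot)\|_{L^2(\pi)}$. Regular rows $i,j$ of $\hat K$ are at distance $(\varrho_2(X_i,X_j)+o(1))\sqrt n$. For such a draw, every regular $j$ with $X_j\in C$ therefore has $\varrho_2(z_C,\hat X_j)\le3\omega_M+o(1)$.

By continuity, $\varrho_2(z,z')=0$ implies $K(z,\cdot)=K(z',\cdot)$ on $\mathcal Z$. By compactness, $\max_{w\in\mathcal Z}|K(z,w)-K(z',w)|\to0$ uniformly as $\varrho_2(z,z')\to0$. For large $M$ this candidate thus has $\|K[\hat X]-K[X]\|_F\le\zeta n/2$, and the retained candidate satisfies

$$\|K[\hat X]-K[X]\|_F\le\zeta n. \tag{7}$$

*Identification.* We claim that (7) implies the conclusion when $\zeta$ is small and $n$ is large. Otherwise take counterexamples with $\zeta\to0$ and $n\to\infty$. Along a subsequence, the empirical laws of $(X_j,\hat X_j)$ converge weakly to a law $\gamma$ on $\mathcal Z\times\mathcal Z$ with first marginal $\pi$. By (7),

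$$\iint|K(z,w)-K(z',w')|^2\,\gamma(dz,dz')\,\gamma(dw,dw')=0.$$

By continuity, (P3) applies to the support of $\gamma$, which therefore lies in the graph of a symmetry $\sigma$. The set $\{(z,z'):\sigma^{-1}z'\in[z]_m\}$ is open and closed and has $\gamma$-mass one. Its empirical mass tends to one, a contradiction. □

We use [17, Theorem 5.2]: if a graph has independent edges with probabilities at most $d/n$ and $d\ge c_0\ln n$, then for each $r>0$ its adjacency matrix satisfies $\|\mathbf A-\mathbb E\mathbf A\|\le C(r,c_0)\sqrt d$ with probability at least $1-n^{-r}$. Hence the matrices $\tilde K_\ell=\frac{n}{\ln n}(\mathbb 1_{\{Y_{ij}=\ell\}})_{i,j}$ meet the hypothesis of Lemma 4 w.o.p., for a suitable $\xi_n$.

*The estimator.* Fix a large $m>L$. The cost of a cylinder is the least cost of its $k$ children, so each cylinder $C$ contains a point $x_C$ with $c(x_C)=c(C)$. The candidates are the points $x_C$ for the cylinders of depth $m$ and finite cost.

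Run Lemma 4 on the whole graph to obtain $\hat X^{(0)}$, and on the graph without node $i$ to obtain $\hat X^{(i)}$. For node $i$, choose the candidate maximizing

$$S_i(x)=\sum_{j\ne i}\sum_\ell\Big[\mathbb 1_{\{Y_{ij}=\ell\}}\ln\hat k_{j\ell}(x)-\frac{\ln n}{n}\hat k_{j\ell}(x)\Big]-c(x)\ln n, \tag{8}$$

where $\hat k_{j\ell}(x)=K_\ell(x,\hat X_j^{(i)})$. Output its letter at lag $L$, after applying the permutation that best matches the lag-$L$ letters of $\hat X^{(i)}$ to those of $\hat X^{(0)}$.

*Analysis.* Let $\sigma_i$ be the symmetry of run $i$, and $\tau^{(i)}$ its permutation at lag $L$. For large $m$, w.o.p. every community has more than $4n/m+1$ nodes, so the matching permutation is $\tau^{(0)}(\tau^{(i)})^{-1}$. Applying $\sigma_i^{-1}$ to $\hat X^{(i)}$ and to the candidates changes no score. It also leaves one candidate of least cost in each cylinder of finite cost. It therefore suffices to bound the error at node $i$ when $\sigma_i$ is the identity, uniformly over such candidate sets.

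Condition on the other histories, the pairs not containing $i$, and run $i$, assuming typicality and success of that run. These are independent of $X_i$. Condition also on $X_i\in C$, where $c(C)<\infty$. Let $x=x_C$, let $y$ be a candidate with $y_L\ne x_L$, and let $u$ attain $J(x,y)$. Put $k_{j\ell}=\frac n{\ln n}\mathbb P(Y_{ij}=\ell\mid X)$. Markov's inequality for $e^{(1-u)(S_i(y)-S_i(x))}$ and the bound $1+v\le e^v$ give

$$\ln\mathbb P\big(S_i(y)\ge S_i(x)\big)\le(1-u)\big(c(x)-c(y)\big)\ln n+\frac{\ln n}{n}\sum_{j,\ell}E_{j\ell},$$

where

$$E_{j\ell}=-h_u\big(\hat k_{j\ell}(x),\hat k_{j\ell}(y)\big)+\big(k_{j\ell}-\hat k_{j\ell}(x)\big)\Big[\Big(\frac{\hat k_{j\ell}(y)}{\hat k_{j\ell}(x)}\Big)^{1-u}-1\Big]. \tag{9}$$

The kernels are bounded above and away from zero. Lemma 4 and typicality therefore give

$$\frac1n\sum_{j,\ell}E_{j\ell}=-H_u(x,y)+O(\omega_m+1/m)+o(1).$$

Multiplying the probability bound by $\pi_n(C)=n^{-c(x)+o(1)}$ yields $n^{-J(x,y)+O(\omega_m+1/m)+o(1)}$. There are at most $k^{2m}$ pairs $x,y$, and cylinders of infinite cost have probability $n^{-\omega(1)}$. Take $m$ large and sum over the nodes. □

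## Appendix D: Proof of Theorem 3

Now $K(x,z)=\sum_s\eta\theta^sW(x_s,z_s)$ and $c=0$. Taylor's formula gives

$$h_u(p,q)=(p-q)^2\phi_u(p,q),\qquad\phi_u(p,q)=u(1-u)q^{1-u}\int_0^1(1-v)\big(q+v(p-q)\big)^{u-2}dv. \tag{10}$$

For $p,q\in[\min W,\max W]$, the function $\phi$ is bounded and Lipschitz in $(u,p,q)$, and $\phi_{1/2}$ is bounded away from zero.

**Lemma 5.** *There are constants $\kappa_1,\kappa_2>0$ such that $\kappa_1\theta^{2s}\le J(x,y)\le\kappa_2\theta^{2s}$ whenever $s$ is the smallest lag at which $x,y$ differ. Consequently $\kappa_1\theta^{2L}\le I_L\le\kappa_2\theta^{2L}$.*

*Proof.* The upper bound follows from (10) and $|K(x,z)-K(y,z)|=O(\theta^s)$. For the lower bound, draw $Z\sim\pi$ and condition on all its letters except $Z_s$. Every value of $Z_s$ has conditional probability bounded below, because all transitions are positive. By (2), $W(x_s,\cdot)-W(y_s,\cdot)$ is not constant. So $K(x,Z)-K(y,Z)$ has conditional variance at least a constant times $\theta^{2s}$. Apply (10) with $u=\frac12$. □

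Fix $m_0$ with $\kappa_1\theta^{-2m_0}\ge4\kappa_2$, and set

$$s^*=\max(L-m_0,0),\qquad\lambda_s=d\theta^{2s}.$$

By Lemma 5,

$$\lambda_{s^*}\le\theta^{-2m_0}dI_L/\kappa_1. \tag{11}$$

Suppose $dI_L\le(1-3\delta)\ln n$, and write $s=s^*$, so that $\lambda_s=O(\ln n)$. By compactness some pair $x,y$ attains $I_L$. By Lemma 5, they agree at all lags below $s$.

Fix $m>m_0$. Let $C$ consist of the histories that agree with $x$ on the lags in $[0,m)\cup[s,s+m)$. Let $\Phi$ overwrite the letters in $[s,s+m)$ by those of $y$. All transitions are positive, so $\alpha=\pi(C)$ is bounded below and overwriting changes probabilities by a bounded factor. We may thus take $\alpha'$ in Lemma 3 to be a positive constant.

For $x'\in C$ with image $y'$, we have $K(x',z)=K(x,z)+O(\theta^m)$, the same for $y'$ and $y$, and

$$K(x',z)-K(y',z)=K(x,z)-K(y,z)+O(\theta^{s+m})=O(\theta^s).$$

By (10),

$$h_u\big(K(x',z),K(y',z)\big)=h_u\big(K(x,z),K(y,z)\big)+O(\theta^{2s+m}). \tag{12}$$

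In Lemma 2, a pair with Bernoulli means $p,q$ contributes the factor $1-h_u(p,q)-h_u(1-p,1-q)$. Here $h_u(p,q)=O(\lambda_s/n)$ and $h_u(1-p,1-q)=O((d\theta^s/n)^2)=o(\lambda_s/n)$.

The variables $\theta^{-2s}h_u(K(x,X_j),K(y,X_j))$ are i.i.d., bounded, and Lipschitz in $u$. Hoeffding's inequality on a grid of values of $u$, together with (12), shows that w.o.p., uniformly in $i,x',u$,

$$\psi(u)\le dH_u(x,y)+O(\theta^m\lambda_s)+o(\ln n)\le(1-2\delta)\ln n$$

for large $m$. A present edge has tilted probability $O(d/n)$ and log-likelihood ratio $O(\theta^s)$. An absent edge has log-likelihood ratio $O(d\theta^s/n)$. Hence $|\psi''|=O(\lambda_s)=O(\ln n)$, and Lemma 3 applies with $\nu=1-\delta$. □

## Appendix E: Proof of Theorem 4

Suppose $dI_L\ge(1+2\delta)\ln n$. By Lemma 5, $\lambda_s\ge\ln n/\kappa_2$ for all $s\le L$, and so $L=O(\ln n)$.

For a given $s$, split $X_i$ into its first $s$ letters $U_i$ and its tail $X_i'$, which again has law $\pi$. Then

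$$K(X_i,X_j)=\Gamma_{ij}+\theta^sK(X_i',X_j'),\qquad\Gamma_{ij}=\sum_{r<s}w_rW(X_{i,r},X_{j,r}).$$

**Lemma 6.** *Let $s\le L$ and $0\le r<m$, where $m$ is a large constant. Given $\mathbf A$ and $\Gamma$, a polynomial-time procedure finds all labels at lag $s+r$, up to one permutation preserving $W$, with failure probability at most*

$$nk^m\exp\big(-dI_{s+r}+\kappa_3\lambda_s/m\big)+n^{-\omega(1)}.$$

*The bound is uniform in $s$, and $\kappa_3$ does not depend on $m$.*

*Proof.* Set $\tilde K=\theta^{-s}(\frac nd\mathbf A-\Gamma)$. Then $\tilde K-K[X']$ equals $\theta^{-s}\frac nd(\mathbf A-\mathbb E[\mathbf A\mid X])$ plus a diagonal matrix of norm $O(\theta^{-s})=O(\sqrt n)$. Since $\theta^{-s}n/\sqrt d=n/\sqrt{\lambda_s}$, the bound of [17] gives $\|\tilde K-K[X']\|\le n(\ln n)^{-1/3}$ w.o.p. So Lemma 4 applies to the tails.

Run the estimator of Appendix C on the tails, with target lag $r$. In (8), replace $\ln n/n$ by $d/n$ and use

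$$\hat k_j(x)=\Gamma_{ij}+\theta^sK(x,\hat X_j^{(i)})\in[\min W,\max W].$$

Symmetries are handled as before, and the common permutation of the output preserves $W$ by Lemma 1.

Condition on all histories, the edges not containing $i$, and a successful run $i$. Suppose $X_i'\in C$, and let the cylinder $D$ have a different letter at lag $r$. Let $x\in C$ and $y\in D$ be the candidates. Form $\bar x,\bar y$ by prefixing $U_i$ to fixed points of $C,D$, and let $u$ attain $J(\bar x,\bar y)\ge I_{s+r}$. As in Appendix C,

$$\ln\mathbb P\big(S_i(y)\ge S_i(x)\big)\le\frac dn\sum_jE_j,$$

with $E_j$ given by (9) and $k_j=K(X_i,X_j)$.

The five numbers $k_j$, $\hat k_j(x)$, $\hat k_j(y)$, $K(\bar x,X_j)$, $K(\bar y,X_j)$ always lie within $O(\theta^s)$ of one another. Suppose the tail of $j$ is estimated correctly to depth $m$. Then $\hat k_j(x)$ is within $O(\theta^{s+m})$ of both $k_j$ and $K(\bar x,X_j)$, and $\hat k_j(y)$ is within $O(\theta^{s+m})$ of $K(\bar y,X_j)$. By (9) and (10),

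$$E_j=-h_u\big(K(\bar x,X_j),K(\bar y,X_j)\big)+O(\theta^{2s+m}).$$

For the remaining nodes, of which there are at most $n/m$, the error term is $O(\theta^{2s})$.

Given $X_i$, the main terms are i.i.d. and of size $O(\theta^{2s})$. By Hoeffding's inequality, w.o.p. over the histories,

$$\frac dn\sum_jE_j\le-dJ(\bar x,\bar y)+O\big((\theta^m+1/m)\lambda_s\big).$$

Since $\theta^m=O(1/m)$, a union bound over $D$ and $i$ completes the proof. □

Start with $\Gamma=0$. For $s=0,\dots,s^*-1$, apply Lemma 6 with $r=0$ and use its output to update $\Gamma$. The permutations preserve $W$, so $\Gamma$ is exact until the first failure. It therefore suffices to add the failure probabilities computed with the true $\Gamma$.

At these steps, $dI_s\ge\kappa_1\lambda_s\ge4\ln n$ by the choice of $m_0$. If $m\ge2\kappa_3/\kappa_1$, each step fails with probability $O(1/n)$, and there are $O(\ln n)$ steps.

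Finally, apply Lemma 6 with $s=s^*$ and $r=L-s^*\le m_0$. By (11), its failure probability is $O(n^{-\delta})$ when $m$ is large enough. □

## Appendix F: Proofs of the Corollaries and Proposition 1

Here $W(p,q)=\frac{a+b}2+\frac{a-b}2pq$ and $Z\sim\pi$. The function $u\mapsto H_u$ is nonnegative and concave, so $\max_uH_u\le2H_{1/2}$.

*Corollary 1.* If $x_0\ne y_0$, the block $\{0\}$ contributes $\eta G(u)$ to $H_u$. The other blocks contribute nonnegative amounts, which vanish if $x,y$ differ only at lag $0$. Since $\max G=G(\frac12)=\frac12(\sqrt a-\sqrt b)^2$, the fast case follows.

Under slow drift, two opposite constant histories have $H_u=(1+(T-1)\eta)G(u)$. In any other pair, one history has a switch, and by symmetry of $J$ we may call it $x$. Then $J\ge\max_u[\eta G(u)+u\beta]$. Equality holds when $y$ is constant and $x$ differs from it only at lag $0$. □

*Corollary 2.* Let $x_L\ne y_L$. Write $K_\ell(x,Z)=V_1+w_LW(x_L,Z_L)$ and $K_\ell(y,Z)=V_2+w_LW(y_L,Z_L)$. Both $V_1$ and $V_2$ are distributed as $V$, and the pair is independent of $Z_L$. With $f(v)=\sqrt{v+aw_L}$ and $g(v)=\sqrt{v+bw_L}$,

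$$H_{1/2}\ge\tfrac14\mathbb E\big[(f(V_1)-g(V_2))^2+(g(V_1)-f(V_2))^2\big]\ge\tfrac12\mathbb E\big(f(V)-g(V)\big)^2.$$

The second step uses $(f(V_1)-f(V_2))(g(V_1)-g(V_2))\ge0$. If $x,y$ differ only at lag $L$, both steps are equalities. In that case also $H_u=H_{1-u}$, so $J=H_{1/2}$. □

*Corollary 3.* (i) Let $\xi=(x-y)/2$ and $\Xi=K(x,Z)-K(y,Z)=(a-b)\sum_sw_s\xi_sZ_s$. Then

$$\frac{\mathbb E\Xi^2}{8a}\le H_{1/2}\le J\le2H_{1/2}\le\frac{\mathbb E\Xi^2}{4b}.$$

The lower bound follows from $\operatorname{Var}(Z_0\mid Z_1,Z_2,\dots)=1-(1-\rho)^2\ge\rho$.

For $\theta\ge\frac12$, the greedy algorithm writes $1$ as a sum of distinct powers $\theta^s$ with $s\ge1$. We can therefore choose $\xi_0=1$ and $\xi_s\in\{0,-1\}$ with $\sum_sw_s\xi_s=0$. By Jensen's inequality,

$$\mathbb E\Xi^2\le(a-b)^2\sum_sw_s\mathbb E(Z_s-Z_0)^2\le2(a-b)^2\rho\sum_ssw_s=2(a-b)^2\rho\,\theta/\eta.$$

(ii) Here $H_u$ depends on $x$ only through $v(x)=\sum_sw_sx_s$, and $H_{1/2}=0$ exactly when $v(x)=v(y)$. If either history has at least two switches, then $J\ge2\beta>1$. The other histories form a compact set on which $v(x)=x_0(1-2\theta^r)$, with $r\in\{1,2,\dots,\infty\}$. For $x_0\ne y_0$, the equation $v(x)=v(y)$ reads $\theta^r+\theta^s=1$.

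A solution gives $I_0\le\beta<1$. If there is none, $H_{1/2}$ has a positive minimum over these pairs, and that minimum scales linearly with $(a,b)$. □

*Proposition 1.* Let $r=1-\rho$ and $g=g(0)$. Given $X_i=x$, the quantity $g_i(\mathbf Bg)_i/\ln n$ has variance $O(1/\ln n)$ and mean

$$\frac{\eta(a-b)}2\Big[\ln\frac ab+\ln\frac{a-\epsilon}{b+\epsilon}\sum_{s\ge1}\theta^{s-1}r^sx_0x_s\Big]+o(1).$$

If $x_s=-x_0$ for all $s\ge1$, the bracket tends to $(1-1/\eta)\ln(a/b)<0$ as $\rho\to0$. It depends on $a,b$ only through $a/b$. For small fixed $\rho$, the bracket is therefore negative on a cylinder around each of these two histories.

With probability tending to one, both cylinders contain $\Theta(n)$ nodes. By Chebyshev's and Markov's inequalities, each community then contains a node with $g_i(\mathbf Bg)_i\le-\delta\ln n$, for some fixed $\delta>0$. Exchanging the labels of two such nodes preserves the community sizes and increases $g^\top\mathbf Bg$ by at least $8\delta\ln n-O(1)$. □
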